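# Choosing Communities and Seeds Together: Exact Approximation Thresholds for Fair Submodular and Influence Maximization at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** In influence maximization under fairness budgets, every target community must receive a number of seeds between a lower and an upper bound. We study what happens when the algorithm must also choose the target communities. Let $\rho_0=1$ and $\rho_{d+1}=1-e^{-\rho_d}$. Under the Independent Cascade model, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the approximation threshold falls from $\rho_1=1-1/e$ to exactly $\rho_2\approx0.4685$. In particular, the ratio $1/2$ available for fixed communities cannot be kept.

We then consider hierarchies of height $d$, in which each selected node selects some of its children under its own fairness budgets or matroid. We give a randomized $(\rho_d-\epsilon)$-approximation for every monotone submodular objective. Its running time is polynomial in the input size and $1/\epsilon$, with an exponent independent of $d$. For every fixed $d$, the ratio $\rho_d$ is optimal for Independent Cascade unless $\mathrm{NP}=\mathrm{RP}$. In the value oracle model it is asymptotically optimal up to height $\ln N/(6\ln\ln N)$, where $N$ bounds the size of the hierarchy. A variant achieves $1/(1+\log_2N)-\epsilon$ at any height.

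**Keywords:** fairness budget; community selection; submodular maximization; influence maximization; hardness of approximation

**MSC:** 68W25; 68Q17; 90C27

## 1. Introduction

A campaign in a social network starts from a small set of seed users and relies on them to reach others. The Influence Maximization (IM) problem asks for $k$ seeds that maximize the expected number of users reached [2]. Its solutions may ignore whole communities.

Nguyen, Pham, Le and Snášel [1] address this with the *Fairness Budget Influence Maximization* (FBIM) problem. Each target community $C_i$ must contain between $k_i^l$ and $k_i^u$ seeds, and their algorithms aim at the ratio $1/2-\epsilon$. These constraints reduce to a matroid [4], so the best possible ratio is $1-1/e$ [5,6].

FBIM takes the target communities as input. The networks in [1] contain thousands of communities, and the experiments there draw the targets at random. The authors identify this step as a weakness and leave it for future work ([1], Section 6.2.1).

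A planner really makes two decisions: which communities to enter, and whom to seed in them. A large campaign may make more, choosing regions, then towns, then schools, then users, with a budget attached to each choice. We determine what each such level of choice costs.

The answer is given by the sequence

$$\rho_0=1,\qquad \rho_{d+1}=1-e^{-\rho_d}. \tag{1}$$

The number $\rho_d$ is the probability that a branching process with Poisson(1) offspring survives for $d$ generations. The first values are $\rho_1\approx0.632$, $\rho_2\approx0.469$, $\rho_3\approx0.374$ and $\rho_4\approx0.312$, and $\rho_d\sim2/d$.

Our contributions are as follows. All approximation guarantees hold in expectation, and all outputs are exactly feasible.

- **An algorithm for every height.** For any monotone submodular function and any hierarchy of matroids with $N$ nodes and height $d$, we obtain the ratio $\rho_d-\epsilon$ in time polynomial in $N$ and $1/\epsilon$ (Theorem 1). The algorithm has no recursive optimization: each node runs one online learner, and all learners run together. A variant gives $1/(1+\log_2N)-\epsilon$ regardless of the height (Theorem 2).
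- **Influence maximization.** Both algorithms apply to the Independent Cascade (IC) and Linear Threshold (LT) models, using one reverse reachable set per round (Corollary 1). For FBIM with a free choice of at most $K$ communities and a total seed budget, we obtain $\rho_2-\epsilon$ in polynomial time for each fixed $\epsilon$ (Theorem 3).
- **Matching lower bounds.** Unless $\mathrm{NP}=\mathrm{RP}$, neither $\rho_d$ for fixed $d$ nor the ratio $\rho_2$ of Theorem 3 can be improved under IC (Theorem 4). For value oracles we prove the bound $(1+\epsilon)\rho_d$ unconditionally, for all $d\le\ln N/(6\ln\ln N)$ (Theorem 5).

**Organization.** Section 2 reviews earlier work and Section 3 defines the problems. Section 4 treats general submodular objectives, and Section 5 applies the results to influence. Section 6 proves the lower bounds and Section 7 concludes. The paper contains no experiments.

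## 2. Related Works

Kempe et al. (2003) [2] proved that influence is monotone and submodular under IC and LT. Borgs et al. (2014) [3] introduced reverse influence sampling. Seddighin (2026) [8] and Zhang (2026) [9] removed the factor $k$ from its running time.

El Halabi et al. (2020) [4] studied submodular maximization with lower and upper budgets on fixed groups. Chekuri et al. (2026) [10] treat such budgets together with an additional matroid. In these models every group is subject to its budgets. Here a community is subject to them only if it is selected, and the feasible sets no longer reduce to a matroid.

Goundan and Schulz (2007) [11] showed that the greedy algorithm achieves $1-e^{-\alpha}$ under a cardinality constraint when each step is solved within a factor $\alpha$. Cellinese et al. (2018) [12] used this principle for a two-level problem with opening costs and obtained $\rho_2/2-\epsilon$. The recurrence (1) can therefore be anticipated on the algorithmic side. However, nesting such algorithms takes time exponential in $d$, and their analysis does not exclude better algorithms.

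Depth also governs the group and polymatroid Steiner tree problems. Garg et al. (2000) [13] round a linear program for coverage objectives. The recursive greedy methods of [14–16] lose a factor linear in the depth and take time exponential in it. A recent preprint [17] obtains an $O(\log^2Q)$ ratio for the polymatroid Steiner tree problem with target value $Q$. These results concern edge costs and orders of growth. We consider a matroid at every node and determine the exact ratio.

The closest earlier lower bounds are those of Halperin and Krauthgamer (2003) [18] for group Steiner trees, and of Krishnaswamy and Sviridenko (2012) [19] for multi-level facility location. Both compose covering instances level by level, and Theorem 4 follows that idea. Our reduction uses Feige's theorem [6] as a black box. Theorem 5 iterates the hiding technique of Nemhauser and Wolsey [7] and Vondrák [26].

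Our algorithm also borrows several ideas:

- Exponentially weighted gradients come from Filmus and Ward [20] and, in continuous form, from Zhang et al. [21].
- Streeter and Golovin [22] placed online learners inside a greedy algorithm.
- One learner per tree node is the principle of counterfactual regret minimization [23].
- The enumeration in Section 5.2 follows [24,25].

The new step is Lemma 2. It shows that a single strategy per node, trained against one random context, preserves the full ratio through any number of levels.

## 3. Preliminaries

Table 1 lists the main notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $V$, $n$ | the set of users and its size |
| $f$ | a monotone submodular function on $V$ with $f(\emptyset)=0$ |
| $f(Z\mid B)$ | $f(Z\cup B)-f(B)$, which is nonincreasing in $B$ |
| $r$, $N$, $d$ | the root, number of nodes and height of the hierarchy |
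| $\mathrm{ch}(v)$, $h(v)$ | the children and height of node $v$; leaves have height 0 |
| $\mathrm{OPT}$ | the optimal value |

**Definition 1 (SFBIM problem).** We are given disjoint communities $C_i\subseteq V$, budgets $1\le k_i^l\le k_i^u\le|C_i|$, and positive integers $k,K$. The *Selective FBIM* problem maximizes $f(S)$ over sets $S\subseteq\bigcup_iC_i$ that have at most $k$ users, meet at most $K$ communities, and satisfy

$$|S\cap C_i|\in\{0\}\cup[k_i^l,k_i^u]\quad\text{for all } i.$$

**Definition 2 (HFSM problem).** A *hierarchy* is a rooted tree whose leaves are labeled by users, possibly with repetition. Each internal node $v$ has a matroid $\mathcal M_v$ on $\mathrm{ch}(v)$, given by an independence oracle.

A *selection* $J$ assigns an independent set $J_v$ to every internal node. Let $S_v(J)$ consist of the label of $v$ when $v$ is a leaf, and let $S_v(J)=\bigcup_{c\in J_v}S_c(J)$ otherwise. The *Hierarchical Fair Submodular Maximization* problem maximizes $f(S_r(J))$.

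Fairness budgets are a special case. Suppose the children of $v$ are split into groups with feasible lower and upper budgets and a total budget. The sets that can be extended to meet these budgets form a matroid [4]. Extending every $J_v$ at the end cannot decrease $f$. Thus height 1 contains FBIM. At greater heights, the budgets at a node count its selected children.

The sequence (1) is decreasing. We have $1/(1-e^{-x})=\frac12+\frac12\coth\frac x2$ and $\frac1z\le\coth z\le\frac1z+\frac z3$ for $z>0$. Hence

$$\tfrac12\le \frac1{\rho_{d+1}}-\frac1{\rho_d}\le\tfrac12+\tfrac{\rho_d}{12}.$$

This gives $\rho_d\ge1/(d+1)$ and $\rho_d\sim2/d$.

**Definition 3 (Sampled access).** We have *sampled access with range $M$* to $f$ if we can draw independent monotone functions $f_s:2^V\to[0,M]$ with $\mathbb E f_s=f$.

A value oracle gives sampled access with $f_s=f$. Under IC or LT, a random reverse reachable (RR) set $R$ gives $f_s(S)=n\cdot\mathbf 1[S\cap R\ne\emptyset]$, with range $n$ [2,3].

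We count real arithmetic at unit cost. Euclidean projection onto a matroid polytope takes polynomial time [29], as does projection onto an explicitly described polytope. We use the following rounding result.

**Swap rounding** (Chekuri, Vondrák and Zenklusen [24]). Given a point $x$ in a matroid polytope, one can sample in polynomial time an independent set $Y$ with these properties:

- $\Pr[c\in Y]=x_c$ for every $c$.
- $\Pr[c,c'\in Y]\le x_cx_{c'}$ for $c\ne c'$.
- $\mathbb E g(Y)\ge\mathbb E g(Y_0)$ for every monotone submodular $g$, where $Y_0$ contains each $c$ independently with probability $x_c$.

We also need online linear optimization. A *learner* on a polytope $P\subseteq[0,1]^p$ plays $y_s\in P$ and then receives $\gamma_s\in[0,M]^p$, for $s=1,\dots,T$. The vector $\gamma_s$ may depend on $y_s$. The learner has *error $(\eta,R)$ against $z\in P$* if every such sequence satisfies

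$$(1+\eta)\sum_s\langle y_s,\gamma_s\rangle\ge\sum_s\langle z,\gamma_s\rangle-R. \tag{2}$$

**Lemma 1** ([27,28]).

(a) *Projected gradient ascent with step $1/(M\sqrt T)$ has error $(0,\,pM\sqrt T)$ against every $z\in P$.*

(b) *For $0<\eta\le1$, multiplicative updates have error $(\eta,\,M(1+|J|\ln p)/\eta)$ against every indicator vector $\mathbf 1_J\in P$.*

**Proof of Lemma 1.** (a) With step $\beta$, projection gives

$$\|y_{s+1}-z\|^2\le\|y_s-z\|^2-2\beta\langle z-y_s,\gamma_s\rangle+\beta^2pM^2.$$

Sum over $s$ and use $\|y_1-z\|^2\le p$.

(b) Let $D(z\|y)=\sum_c\big(z_c\ln(z_c/y_c)-z_c+y_c\big)$. Start from the $D$-projection of $(1/p,\dots,1/p)$ onto $P$. In each round, multiply $y_c$ by $e^{\eta\gamma_c/M}$ and project again. Projection does not increase $D(z\|\cdot)$, and $e^x-1\le(1+\eta)x$ on $[0,\eta]$. Therefore

$$D(z\|y_{s+1})\le D(z\|y_s)-\tfrac\eta M\big(\langle z,\gamma_s\rangle-(1+\eta)\langle y_s,\gamma_s\rangle\big).$$

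Sum over $s$ and use $D(\mathbf 1_J\|y_1)\le1+|J|\ln p$. $\square$

## 4. Simultaneous Learning for HFSM

### 4.1. Algorithm Description

Each internal node $v$ has a polytope $P_v\subseteq[0,1]^{\mathrm{ch}(v)}$. For HFSM it is the polytope of $\mathcal M_v$, but Section 5.2 uses another choice. A *fractional selection* $y$ consists of one point $(y_c)_{c\in\mathrm{ch}(v)}\in P_v$ for each $v$.

A fractional selection defines random sets of users. For a leaf, $X_v$ consists of its label. For an internal node and $t\in[0,1]$, keep each child $c$ independently with probability $ty_c$. Let $X_v^t$ be the union of independent samples $X_c$ over the kept children, and put $X_v=X_v^1$. Finally, let $F(y)=\mathbb Ef(X_r)$.

In each round, Algorithm 1 passes a random set $A_v$, called the *context*, down the tree. Each child is rewarded by its marginal gain over its context. A node keeps learning even when its parent currently gives it probability zero.

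**Algorithm 1: Simultaneous Learning**

**Input:** a hierarchy, polytopes $P_v$, sampled access to $f$, and a number of rounds $T$.

**Output:** a fractional selection.

1. Start one learner on each $P_v$.
2. **For** $s=1,\dots,T$:
   1. Let $y$ consist of the learners' current points. Draw $f_s$ and set $A_r\leftarrow\emptyset$.
   2. **For** each internal node $v$, from the root downward:
      - Put $\alpha=\rho_{h(v)-1}$, and draw $\tau\in[0,1]$ with density $\alpha e^{\alpha\tau}/(e^\alpha-1)$.
      - Draw a fresh $X_v^\tau$, and set $A_c\leftarrow A_v\cup X_v^\tau$ for all $c\in\mathrm{ch}(v)$.
      - For each child $c$, draw a fresh $X_c$ and set $\gamma_c\leftarrow f_s(X_c\mid A_c)$.
   3. Give the learner at each $v$ the vector $(\gamma_c)_{c\in\mathrm{ch}(v)}$.
3. **Return** the $y$ of a uniformly random round.

Here "fresh" means drawn with new, independent randomness from the current $y$.

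### 4.2. Theoretical Analysis

Fix sets $J_v^*$ with $\mathbf 1_{J_v^*}\in P_v$, and write $O_v=S_v(J^*)$. Suppose the learner at $v$ has error $(\eta,R_v)$ against $\mathbf 1_{J_v^*}$. Define $E_v=0$ at leaves and

$$E_v=R_v/T+\sum_{c\in J_v^*}E_c$$

at internal nodes.

**Lemma 2.** *The output of Algorithm 1 satisfies $\mathbb EF(y)\ge(1+\eta)^{-d}\rho_d\,f(O_r)-E_r$.*

**Proof of Lemma 2.** All expectations below are over the whole run and a uniformly random round. Put

$$a_v=\mathbb Ef(X_v\mid A_v),\qquad b_v=\mathbb Ef(O_v\mid A_v),$$

where $X_v$ is fresh. We prove by induction on the height that

$$a_v\ge(1+\eta)^{-h(v)}\rho_{h(v)}\,b_v-E_v. \tag{3}$$

At the root this is the lemma. At a leaf, $a_v=b_v$.

Let $v$ be internal. Put $\alpha=\rho_{h(v)-1}$ and $\lambda=(1+\eta)^{-h(v)}$, and define the polynomial

$$G(t)=\mathbb Ef(X_v^t\mid A_v).$$

Then $G\ge0$ on $[0,1]$, $G(0)=0$ and $G(1)=a_v$. We establish three inequalities.

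*The derivative dominates the learner's reward.* Let $X_v^{t,-c}$ be the union defining $X_v^t$ with child $c$ omitted. Differentiating with respect to the keeping probabilities gives

$$G'(t)=\mathbb E\sum_cy_c\,f(X_c\mid A_v\cup X_v^{t,-c}).$$

Given $y$, the set $X_c$ is independent of the conditioning set, so we may replace it by a fresh copy. We may then enlarge $X_v^{t,-c}$ to $X_v^t$, which can only reduce the marginal gain. Averaging over $t=\tau$ yields

$$\mathbb E_\tau G'(\tau)\ge\mathbb E\sum_cy_c\gamma_c. \tag{4}$$

*The learner competes with $J_v^*$.* We have $\mathbb E\gamma_c=a_c$. Since $h(c)\le h(v)-1$, induction gives $a_c\ge(1+\eta)\lambda\alpha b_c-E_c$. Taking expectations in (2) and dividing by $(1+\eta)T$, we obtain

$$\mathbb E\sum_cy_c\gamma_c\ge\lambda\alpha\sum_{c\in J_v^*}b_c-E_v. \tag{5}$$

*The children of $J_v^*$ cover the remaining value.* For $B=A_v\cup X_v^\tau$, submodularity and monotonicity give

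$$\sum_{c\in J_v^*}f(O_c\mid B)\ge f(O_v\mid B)\ge f(O_v\mid A_v)-f(X_v^\tau\mid A_v).$$

Hence

$$\sum_{c\in J_v^*}b_c\ge b_v-\mathbb E_\tau G(\tau). \tag{6}$$

Combining (4)–(6) and using $\lambda\le1$ and $G\ge0$, we get

$$\mathbb E_\tau[G'(\tau)+\alpha G(\tau)]\ge\lambda\alpha b_v-E_v.$$

By the choice of density, the left side equals

$$\frac{\alpha}{e^\alpha-1}\int_0^1\frac{d}{dt}\big(e^{\alpha t}G(t)\big)\,dt=\frac{\alpha\,a_v}{1-e^{-\alpha}}=\frac{\alpha\,a_v}{\rho_{h(v)}}.$$

Multiplying by $\rho_{h(v)}/\alpha\le1$ proves (3). $\square$

The value $F(y)$ is the expectation of $f(S_r(J))$ when each $J_v$ contains each child $c$ independently with probability $y_c$. These sets need not be independent in $\mathcal M_v$, so we round them.

**Lemma 3.** *At any collection of nodes whose polytopes are matroid polytopes, replace this sampling by mutually independent swap roundings. The expectation of $f(S_r(J))$ does not decrease.*

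**Proof of Lemma 3.** Make the replacement one node $v$ at a time, and condition on the sets at all other nodes. If they do not connect $v$ to the root, the value does not depend on $J_v$. Otherwise it equals $f(W\cup\bigcup_{c\in J_v}S_c)$ for fixed sets $W$ and $S_c$. This is a monotone submodular function of $J_v$, so the swap rounding inequality applies. $\square$

**Theorem 1.** *Given a value oracle and $\epsilon>0$, a randomized algorithm finds an HFSM selection of expected value at least $(\rho_d-\epsilon)\mathrm{OPT}$. Its running time is polynomial in $N$ and $1/\epsilon$, for all heights $d$.*

**Proof of Theorem 1.** Delete every subtree whose root is a loop of its parent's matroid. Also delete every node with no labeled leaf left below it. Each remaining user belongs to some feasible seed set. Hence the value $M$ of all remaining users is at most $N\cdot\mathrm{OPT}$.

Run Algorithm 1 with the learners of Lemma 1(a) and $T=\lceil N^4/\epsilon^2\rceil$. For an optimal $J^*$ we have $\eta=0$ and

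$$E_r\le NM/\sqrt T\le\epsilon\,\mathrm{OPT}.$$

Apply Lemma 2, and round every node by Lemma 3. Each round uses $O(N)$ value queries, $O(N)$ samples of subtrees, and one projection per internal node. $\square$

A tall tree need not branch at every level. The next result exploits this.

**Theorem 2.** *Under the same assumptions, the ratio $1/(1+\log_2N)-\epsilon$ is achievable in time polynomial in $N$ and $1/\epsilon$.*

**Proof of Theorem 2.** Give each leaf the order $\sigma(v)=0$. At an internal node $v$, choose a child $c_v$ of largest order and call the others *side children*. Let $\sigma(v)$ be the maximum of $\sigma(c_v)$ and of $1+\sigma(c)$ over the side children $c$. This is the Horton–Strahler order. By induction, $v$ has at least $2^{\sigma(v)}$ leaves below it, so $\sigma(r)\le\log_2N$.

Define $Y_v^t$ like $X_v^t$, but using only side children. Write $\sigma=\sigma(v)$, and modify Algorithm 1 at $v$ as follows:

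- Draw $\tau$ uniformly from $[0,1]$.
- Give the side children the context $A_v\cup Y_v^\tau$, and give $c_v$ the context $A_v\cup Y_v^1$.
- Multiply the rewards of side children by $\sigma/(\sigma+1)$ before passing them to the learner.

Use the learners of Lemma 1(a). We claim that $a_v\ge b_v/(\sigma+1)-E_v$, which holds at leaves.

Let $G(t)=\mathbb Ef(Y_v^t\mid A_v)$ and $\Gamma=\mathbb E[y_{c_v}\gamma_{c_v}]$. Then $a_v=G(1)+\Gamma$. As in (4), the expected unscaled reward from side children is at most $\int_0^1G'=G(1)$.

By induction, $a_c\ge b_c/\sigma-E_c$ for each side child, and $a_{c_v}\ge b_{c_v}/(\sigma+1)-E_{c_v}$. Thus (2) gives

$$\frac{\sigma}{\sigma+1}G(1)+\Gamma\ge\frac1{\sigma+1}\sum_{c\in J_v^*}b_c-E_v.$$

We can couple $Y_v^\tau\subseteq Y_v^1$. Hence $b_c\ge\mathbb Ef(O_c\mid A_v\cup Y_v^1)$ for every child. As in (6), it follows that $\sum_{c\in J_v^*}b_c\ge b_v-G(1)$. Substituting proves the claim. Choose $T$ and round as in Theorem 1. $\square$

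## 5. Proposed Algorithms for Influence Maximization

For influence functions we assume that some nonempty seed set is feasible, so $\mathrm{OPT}\ge1$.

### 5.1. Hierarchies with Reverse Influence Sampling

**Corollary 1.** *Theorems 1 and 2 hold for influence under IC and LT, in time polynomial in $N$, the graph size and $1/\epsilon$. Moreover, suppose no selection reaches more than $k$ leaves and $\epsilon\le1$. Then any number*

$$T\ge\frac{d(dk+1)\,n\,(1+\ln N)}{\epsilon^2\,\mathrm{OPT}}$$

*of RR sets suffices for the ratio $\rho_d-2\epsilon$.*

**Proof of Corollary 1.** Use one RR set per round, so that $M=n$. The first claim follows with $T=\lceil(Nn/\epsilon)^2\rceil$, because rounding does not evaluate $f$.

For the second claim, use Lemma 1(b) with $\eta=\epsilon/d$. After removing branches that reach no leaf, an optimal selection reaches at most $dk+1$ nodes. Therefore

$$E_r\le \frac{n(dk+1)(1+\ln N)}{\eta T}\le\epsilon\,\mathrm{OPT}.$$

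Since $(1+\eta)^{-d}\ge1-\epsilon$, Lemmas 2 and 3 finish the proof. $\square$

For $N$ polynomial in $n$, this is the usual sample bound for unconstrained IM multiplied by $O(d^2)$.

### 5.2. An Algorithm for SFBIM

The total seed budget of SFBIM couples the communities, so the constraint at the root is no longer a matroid.

#### 5.2.1. Algorithm Description

An *item* is a pair $(i,j)$ with $k_i^l\le j\le\min(k_i^u,k)$, and its *size* is $j$. We build a hierarchy of height 2 whose root has the items as children. Item $(i,j)$ has one leaf for each user of $C_i$, and carries the uniform matroid of rank $j$. Fix $\epsilon\in(0,1/2)$.

**Algorithm 2: Selecting Communities and Seeds**

**For** each set $H$ of at most $\min(K,\lceil\epsilon^{-4}\rceil)$ items from distinct communities with total size at most $k$:

1. Let $k_H$ be $k$ minus the total size of $H$. Call an item *light* if its community does not occur in $H$ and its size is at most $\epsilon^3k_H$. Keep only $H$ and the light items.
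2. Define $P_r$ by fixing the coordinates of $H$ to 1 and requiring the light coordinates to be nonnegative and to satisfy
$$\sum_jy_{ij}\le1\ \text{ for all } i,\qquad\sum_{i,j}y_{ij}\le K-|H|,\qquad\sum_{i,j}j\,y_{ij}\le k_H. \tag{7}$$
3. Run Algorithm 1 with the learners of Lemma 1(a), for enough rounds that $E_r\le\epsilon\,\mathrm{OPT}$.
4. Swap round at every item $(i,j)$, and extend the result to exactly $j$ users of $C_i$.
5. Multiply the light coordinates by $1-\epsilon$. Swap round them to a set $Y$ in the laminar matroid defined by the first two conditions of (7).
6. If $Y$ has total size at most $k_H$, record the seeds of $H\cup Y$. Otherwise record the seeds of $H$.

**Return** the best recorded set.

#### 5.2.2. Theoretical Analysis

**Theorem 3.** *For every fixed $\epsilon>0$, SFBIM has a randomized polynomial-time $(\rho_2-\epsilon)$-approximation. This holds under IC and LT, and for any monotone submodular function given by a value oracle.*

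**Proof of Theorem 3.** Every recorded set is feasible. There are at most $n$ items, so there are $n^{O(\epsilon^{-4})}$ choices of $H$. Every leaf's user belongs to a feasible set, so Step 3 takes polynomial time as in Theorem 1 and Corollary 1.

Split an optimal set into its parts in the different communities, and order the parts greedily by marginal gain. Let $H$ be the items of the first $\lceil\epsilon^{-4}\rceil$ parts, or of all parts if there are fewer.

Every later part has marginal gain at most $\epsilon^4\mathrm{OPT}$ over these parts. At most $\epsilon^{-3}$ later parts have size above $\epsilon^3k_H$. Dropping them loses at most $\epsilon\,\mathrm{OPT}$, and the items of the remaining parts give a point of $P_r$. By Lemma 2,

$$\mathbb EF(y)\ge\big((1-\epsilon)\rho_2-\epsilon\big)\mathrm{OPT}.$$

By Lemma 3 and monotonicity, Step 4 does not decrease this expectation. Condition on the outcome of Step 4, and let $g(Y)$ be the value of the seeds of $H\cup Y$. The function $g$ is nonnegative, monotone and submodular. Its multilinear extension is concave along nonnegative directions [5]. Hence Step 5 loses at most a factor $1-\epsilon$.

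It remains to bound the loss in Step 6. If $k_H=0$, there are no light items and nothing is lost. Otherwise, let $W$ be the total size of $Y$ divided by $k_H$. Then $\mu=\mathbb EW\le1-\epsilon$, and negative correlation gives $\operatorname{Var}W\le\epsilon^3$.

Suppose $W>1$. Start from singleton groups of items, and merge two groups whenever their combined size is at most $k_H$. This splits $Y$ into at most $2W+1\le3W$ groups, each feasible together with $H$. By subadditivity, $g(Y)\le3W\cdot\mathrm{OPT}$.

When $W>1$ we also have $W-\mu\ge\epsilon W\ge\epsilon$, so $W\le(W-\mu)^2/\epsilon^2$. The expected loss in Step 6 is therefore at most

$$3\,\mathrm{OPT}\cdot\operatorname{Var}W/\epsilon^2\le3\epsilon\,\mathrm{OPT}.$$

The set recorded for this $H$ has expected value at least $(\rho_2-5\epsilon)\mathrm{OPT}$.

For influence functions, polynomially many RR sets estimate all recorded values within an additive $\epsilon$, with probability at least $1-\epsilon$. Choosing by these estimates loses at most another $3\epsilon\,\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. $\square$

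## 6. Optimality of the Ratios

### 6.1. Hardness under Independent Cascade

We use Feige's theorem [6] in the following form. An instance consists of subsets $U_1,\dots,U_p$ of a universe $U$ and an integer $b\le p$. For $I\subseteq[p]$, let $\operatorname{cov}(I)$ be the fraction of $U$ covered by the sets indexed by $I$. For every fixed $\zeta>0$, it is NP-hard to distinguish between:

- **YES:** some $b$ sets cover $U$;
- **NO:** every $b$ sets have coverage at most $\rho_1+\zeta$.

Call $I$ *$\delta$-good* if $|I|\le b$ and $\operatorname{cov}(I)\ge1-e^{-|I|/b}+\delta$.

**Lemma 4.** *In a YES instance, the greedy algorithm extends any $\delta$-good set to at most $b$ sets with coverage at least $\rho_1+\delta/e$.*

**Proof of Lemma 4.** Each greedy step covers at least a $1/b$ fraction of what remains. After $b-|I|$ steps, the uncovered fraction is at most

$$\big(e^{-|I|/b}-\delta\big)\,e^{-1+|I|/b}\le(1-\delta)/e.\qquad\square$$

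**Theorem 4.** *Fix $d\ge1$ and $\epsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves either of the following under IC:*

(a) *the ratio $\rho_d+\epsilon$ for hierarchies of height $d$, even with uniform matroids;*

(b) *the ratio $\rho_2+\epsilon$ for SFBIM, even when all lower budgets are equal and neither $K$ nor the upper budgets impose any restriction.*

*Both statements hold on directed bipartite graphs with all edge probabilities equal to 1.*

**Proof of Theorem 4.** (a) Put $\delta=\epsilon/(8d)$ and $\zeta=\delta/3$.

*Construction.* Take the complete $p$-ary tree of height $d$, with distinct users at its $L=p^d$ leaves. Every internal node has the uniform matroid of rank $b$, and its children are identified with $[p]$.

Let every internal node $v$ draw an independent uniform point $u_v\in U$. The edge from $v$ to its child $c$ is *live* if $u_v\in U_c$. Let $R$ be the set of leaves joined to the root by live paths, and put $q(S)=\Pr[S\cap R\ne\emptyset]$.

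Draw $\theta=\lceil300L/\epsilon^2\rceil$ independent copies of $R$. For each copy, create a new user outside the hierarchy, with an incoming edge of probability 1 from every leaf in that copy. The influence $f(S)$ of a set of leaves is $|S|$ plus the number of copies that $S$ meets.

By Hoeffding's inequality and a union bound over the $2^L$ sets of leaves, with probability at least $1/2$,

$$|f(S)/\theta-q(S)|\le\epsilon/8\quad\text{for all } S. \tag{8}$$

*The output on a YES instance.* Using the cover at every node meets every copy of $R$, so $\mathrm{OPT}\ge\theta$. With probability at least $\epsilon/2$, an algorithm of expected ratio $\rho_d+\epsilon$ returns a selection $J$ of value at least $(\rho_d+\epsilon/2)\theta$. Under (8), this implies

$$q(S_r(J))>\rho_d+2\delta d. \tag{9}$$

*Extracting a good set.* Say that a node $v$ *succeeds* if it is joined to a leaf of $S_v(J)$ by a live path. Let $q_v$ be the probability of this event for fresh points $u$. Leaves always succeed.

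Let $I_v$ be the set of children in $J_v$ that succeed. It depends only on points drawn strictly below $v$, so it is independent of $u_v$. Hence

$$q_v=\mathbb E\operatorname{cov}(I_v),\qquad\mathbb E|I_v|=\sum_{c\in J_v}q_c.$$

Suppose every internal node satisfied

$$q_v\le1-\exp\Big(-\frac1b\sum_{c\in J_v}q_c\Big)+2\delta. \tag{10}$$

The function $1-e^{-x}$ is increasing and 1-Lipschitz for $x\ge0$, and $|J_v|\le b$. Induction would then give $q_v\le\rho_{h(v)}+2\delta h(v)$, contradicting (9).

So (10) fails at some node $v$. By Jensen's inequality, the random variable

$$\operatorname{cov}(I_v)-\big(1-e^{-|I_v|/b}\big)$$

has mean above $2\delta$. It is at most 1, so $I_v$ is $\delta$-good with probability at least $\delta$.

*The decision procedure.* Build the graph and run the algorithm. Sample $I_v$ at every internal node, and extend each sample greedily. Accept if some resulting family of at most $b$ sets has coverage above $\rho_1+\zeta$.

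A NO instance is never accepted. By Lemma 4, a YES instance is accepted with probability at least $\epsilon\delta/4$. The procedure takes polynomial time for fixed $d$ and $\epsilon$, so $\mathrm{NP}=\mathrm{RP}$.

(b) Use the same graph with $d=2$. The leaves below each child of the root form a community. Set all lower budgets to $b$, all upper budgets to $p$, $K=p$ and $k=b^2$. In a YES instance, again $\mathrm{OPT}\ge\theta$.

A feasible seed set meets a set $J_r$ of at most $b$ communities. It chooses sets $J_c$ in them with $|J_c|\ge b$ and $\sum_c|J_c|\le b^2$. Here $q_c=\operatorname{cov}(J_c)$. Assume (9), and consider two cases.

*Case 1.* Some $c\in J_r$ has $q_c>(|J_c|/b)(\rho_1+2\delta)$. A uniformly random $b$-subset of $J_c$ retains each covered point with probability at least $b/|J_c|$. Its expected coverage thus exceeds $\rho_1+2\delta$, so it is $\delta$-good with probability at least $\delta$.

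*Case 2.* Otherwise $\frac1b\sum_{c\in J_r}q_c\le\rho_1+2\delta$. Then (9) forces (10) to fail at the root, and $I_r$ is $\delta$-good with probability at least $\delta$.

The decision procedure tries both kinds of samples and finishes as in (a). $\square$

### 6.2. An Unconditional Bound for Growing Height

**Theorem 5.** *Fix $\epsilon\in(0,1]$. Let $N$ be sufficiently large and $1\le d\le\ln N/(6\ln\ln N)$. Every randomized algorithm making at most $N^{\ln N}$ value queries has expected value at most $(1+\epsilon)\rho_d\,\mathrm{OPT}$ on some HFSM instance with height $d$, at most $N$ nodes and uniform matroids.*

**Proof of Theorem 5.** Put

$$\delta=\frac\epsilon{4d},\qquad b=\Big\lceil\frac{12\ln^2N}\delta\Big\rceil,\qquad p=\Big\lceil\frac{2b\ln(1/\delta)}\delta\Big\rceil.$$

Use the complete $p$-ary tree of height $d$, with distinct users at the leaves and uniform matroids of rank $b$. For large $N$ we have $p\le\ln^5N$, so the tree has at most $2p^d\le N$ nodes.

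*The hidden function.* Each internal node $v$ independently hides a uniformly random set $J_v^*$ of $b$ children. Define

$$\psi(x)=\begin{cases}e^{-x},&0\le x\le\delta,\\ e^{-\delta}(1+\delta-x),&\delta\le x\le1.\end{cases}$$

This function is positive, decreasing, convex and differentiable, and $\psi(x)\le e^{-x}$.

At a leaf, put $f_v(S)=\mathbf 1[v\in S]$. At an internal node, put

$$x=\frac1b\sum_{c\in J_v^*}f_c(S),\qquad z=\frac1b\sum_{c\in\mathrm{ch}(v)\setminus J_v^*}f_c(S),\qquad f_v(S)=\min\{1-\delta,\ 1-e^{-z}\psi(x)\}.$$

The objective is $f=f_r$.

Each $f_v$ is monotone and submodular, by induction. Both partial derivatives of $1-e^{-z}\psi(x)$ are nonnegative and nonincreasing in both variables. Adding a leaf increases at most one of $x$ and $z$, by an amount that is nonincreasing in $S$. The resulting gain is therefore nonincreasing in $S$. Truncation at a constant preserves both properties.

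Since $1-\psi(x)\ge x-\delta$, the hidden selection has value at least $1-d\delta=1-\epsilon/4$.

*The reference function.* Let $g_v=f_v$ at leaves. At internal nodes, let

$$t_v(S)=\frac1b\sum_{c\in\mathrm{ch}(v)}g_c(S),\qquad g_v(S)=\min\{1-\delta,\ 1-e^{-t_v(S)}\}.$$

These functions do not depend on the hidden sets. For a feasible $S$, each node has at most $b$ children with nonzero value. Induction then gives $g_r(S)\le\rho_d$.

*A query rarely distinguishes them.* Say that $S$ *exposes* $v$ if

$$t_v(S)<\ln(1/\delta)\quad\text{and}\quad\sum_{c\in J_v^*}g_c(S)>\delta b.$$

If $S$ exposes no node, then $f_v(S)=g_v(S)$ for all $v$, by induction. Indeed, when $t_v(S)\ge\ln(1/\delta)$, both values equal $1-\delta$. Otherwise $x\le\delta$, and the two formulas agree.

Fix $S$ and a node $v$ with $t_v(S)<\ln(1/\delta)$. The sum over $J_v^*$ consists of $b$ values in $[0,1]$ sampled without replacement. Its mean is $b^2t_v(S)/p\le\delta b/2$. The Chernoff bound, which holds for sampling without replacement [30], shows that $S$ exposes $v$ with probability at most $e^{-\delta b/6}\le N^{-2\ln N}$.

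Fix the algorithm's random choices and run it on $g_r$. Its queries and output are then independent of the hidden sets. The probability that any of them exposes a node is at most

$$(N^{\ln N}+1)\,N^{1-2\ln N}\le\epsilon\rho_d/4$$

for large $N$, since $\rho_d\ge1/(d+1)$. Outside this event, the run on $f$ is identical and its output has value at most $\rho_d$.

Since $f\le1$, the expected value is at most $(1+\epsilon/4)\rho_d$ for some choice of the hidden sets. Finally, $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$. $\square$

## 7. Conclusions and Future Work

Fairness budgets on fixed communities leave the approximation threshold of influence maximization at $1-1/e$. Each level at which communities must be chosen changes the threshold from $\rho$ to $1-e^{-\rho}$. This is exact at every fixed height under IC, assuming $\mathrm{NP}\ne\mathrm{RP}$, and asymptotically exact for value oracles up to height $\ln N/(6\ln\ln N)$. One polynomial-time algorithm approaches all of these ratios. For the community selection step left open in [1], formulated as SFBIM, the threshold is $1-e^{-(1-1/e)}$.

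Three questions remain:

1. Our hardness proof does not cover LT, where better ratios may be possible.
2. Our running times are polynomial but far from linear, and a hard total seed budget is handled only for one level of communities.
3. For unrestricted height, Theorems 2 and 5 place the best ratio between $\Omega(1/\log N)$ and $O(\log\log N/\log N)$.
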